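# Divergences Do Not Determine the Sample Complexity of Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known upper and lower bounds for interactive decision making differ by an estimation factor. Whether a finer complexity measure can remove this gap is a central open question in the theory of the decision-estimation coefficient. We show that no measure based on mean rewards and single-round divergences can do so. We construct pairs of problems with the same mean rewards in which, for every decision, the Hellinger, KL, χ² and total variation divergences between any two mixtures of models agree up to an exponentially small relative error. For convex classes with bounded likelihood ratios, the two sample complexities are $O(r)$ and $\Omega(r^2)$, which is the largest possible gap. Without convexity the gap is exponential, which is again the largest possible. Without bounded ratios it is unbounded. The proofs use hypothesis-dependent reweighting and discrepancy, which have analogues in domain adaptation.

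## 1 Introduction

In bandit problems, reinforcement learning and sequential experimental design, the learner chooses the experiments that produce its data. A basic goal of the theory is to read off, from a description of the model class, how many rounds are needed to find a good decision.

The most general answer is based on the *decision-estimation coefficient* (DEC) of Foster et al. (2021, 2023a). It gives a lower bound $T_{\rm dec}$ on the sample complexity and an upper bound of about $T_{\rm dec}$ times an estimation complexity, such as the logarithm of the number of models. Chen et al. (2024) describe this gap as one of the main open questions of the approach. They narrow it with a second measure, the fractional covering number $N_{\rm frac}$. For convex classes with bounded KL divergences, under a regularity condition and up to logarithmic factors, they obtain
$$\max\{T_{\rm dec},\ \ln N_{\rm frac}\}\ \lesssim\ \text{sample complexity}\ \lesssim\ T_{\rm dec}\cdot\ln N_{\rm frac}.\tag{1}$$
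The two sides can differ quadratically. For general bandit classes, their bounds in terms of $N_{\rm frac}$ differ exponentially.

Results on passive learning suggest that (1) could be sharpened. In convex models, a modulus of continuity determines the risk of estimating a linear functional (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). For offline bandits over convex classes, a modulus was recently shown to be accurate up to a factor doubly logarithmic in the number of actions (*Decision-Entropy Modulus*, 2026).

We show that no such sharpening exists for interactive problems. Our result covers every measure that depends on a problem, in a stable way, through its mean rewards and its single-round divergences between mixtures of models. We determine how well these data can predict the sample complexity at constant accuracy:

| Family of problems | Sample complexities of a matched pair | Largest possible gap |
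|---|---|---|
| convex, bounded likelihood ratios | $O(r)$ and $\Omega(r^2)$ | quadratic |
| bounded likelihood ratios | $O(\log r)$ and $\Omega(r)$ | exponential |
| convex | $O(1)$ and $\Omega(r/\log r)$ | unbounded |

In particular, the quadratic gap in (1) is optimal among all such measures.

Section 2 gives the learning scenario and Section 3 the construction. Section 4 proves the separations, shows that they are tight, and treats problems with only three outcomes per decision.

## 2 Learning scenario

A *problem* $M$ consists of finite sets $H$ of base models, $\Pi$ of decisions and $O$ of outcomes, a law $P_h^\pi$ on $O$ for each $h$ and $\pi$, and a closed set $\Theta\subseteq\Delta(H)$. Each outcome includes a reward in $[0,1]$. We identify $h$ with the point mass at $h$. For $\theta\in\Delta(H)$, let $P_\theta^\pi=\sum_h\theta_hP_h^\pi$, let $f_\theta(\pi)$ be the mean reward under $P_\theta^\pi$, and let
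$$\mathrm{reg}_\theta(\pi)=\max_{\pi'}f_\theta(\pi')-f_\theta(\pi).$$

The learner knows $M$ but not $\theta\in\Theta$. In each round it selects a decision $\pi$ and observes a fresh outcome drawn from $P_\theta^\pi$. After $n$ rounds it outputs a decision $\hat\pi$, and its risk is $\mathbb E\,\mathrm{reg}_\theta(\hat\pi)$. The *sample complexity* $n(M,\varepsilon)$ is the least $n\ge1$ for which some randomized learner has risk at most $\varepsilon$ for all $\theta\in\Theta$.

The problem is *convex* if $\Theta$ is convex. It is *$b$-bounded* if $P_h^\pi(o)\le b\,P_{h'}^\pi(o)$ for all $h,h',\pi,o$. We write $D_{\rm H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

**Definition 1.** Two problems with the same $H,\Pi,\Theta$ are *$\eta$-matched* if they have the same mean rewards and if, for every $D\in\{D_{\rm H}^2,\mathrm{KL},\chi^2,\mathrm{TV}\}$, every $\pi$, and all $\theta,\theta'\in\Delta(H)$, the value of $D(P_\theta^\pi,P_{\theta'}^\pi)$ in either problem is at most $1+\eta$ times its value in the other.

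**Definition 2.** A complexity measure $\mathcal C(M,\varepsilon)$ is *divergence-based* if there is a constant $K\ge1$ such that $\mathcal C(M',K\varepsilon)\le K\,\mathcal C(M,\varepsilon)$ for all $\varepsilon$ whenever $M$ and $M'$ are $(1/K)$-matched.

This definition places no restriction on the formula for $\mathcal C$ or on the cost of computing it.

## 3 Construction

We first review the measures in question and earlier impossibility results. We then explain the idea of the construction and define it.

### 3.1 Previous work

The constrained DEC is
$$\mathrm{dec}_\rho(M)=\sup_{\bar\theta\in{\rm co}(\Theta)}\ \inf_{p,q\in\Delta(\Pi)}\ \sup_{\theta\in\Theta}\Big\{\mathbb E_{\pi\sim q}\mathrm{reg}_\theta(\pi)\ :\ \mathbb E_{\pi\sim p}D_{\rm H}^2(P_\theta^\pi,P_{\bar\theta}^\pi)\le\rho^2\Big\},$$
and $T_{\rm dec}(M,\varepsilon)=\inf\{\rho^{-2}:\mathrm{dec}_\rho(M)\le\varepsilon\}$. The fractional covering number is
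$$N_{\rm frac}(M,\varepsilon)=\inf_{q\in\Delta(\Pi)}\ \sup_{\theta\in\Theta}\ 1/q\{\pi:\mathrm{reg}_\theta(\pi)\le\varepsilon\}.$$
Passing to an $\eta$-matched problem changes $T_{\rm dec}$ by a factor of at most $1+\eta$ and leaves $N_{\rm frac}$ unchanged, so both are divergence-based. The same holds for the number of models and for their Hellinger covering numbers. Under any prior, the mutual information gained in one round is an average of KL divergences between mixtures. Information ratios (Russo and Van Roy, 2016) are therefore also preserved up to $1+\eta$.

The closest earlier result is due to Foster et al. (2023b). For multi-agent problems and problems with hidden rewards, they show that measures based on values and pairwise divergences cannot close the additional gaps that arise in those settings. The plan of exhibiting two problems that such measures cannot distinguish is theirs. Their result does not concern the estimation gap for a single agent that observes its rewards. Hanneke and Yang (2023) and Brukhim et al. (2025) give obstructions of a different kind, concerning decidability and combinatorial dimensions.

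We also borrow a device from query complexity: useful information is placed at an address that the learner must first find (Aaronson et al., 2016; Ben-David and Blais, 2020).

### 3.2 Main idea

Our analysis has a parallel in the adaptation method of Cortes, Mohri and Muñoz Medina (2014). They approximate an unobserved objective, over a whole convex set of candidates, by giving each hypothesis its own signed weights on the sample. Following Mansour et al. (2009), they judge a reweighting by its *discrepancy*, that is, by its effect on the hypotheses available to the learner. This can be much smaller than a divergence.

In our problems an observation is a random set $V\subseteq H$ that is biased toward containing the true model. Hypothesis-dependent weights turn a few such sets into estimates of every coordinate of every mixture $\theta$. These estimates single out a small candidate set. The learner can then collect data faster by probing that set, provided that it is among the available decisions.

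The two problems of a pair differ only in the law of $V$. In the easy problem, $V$ comes from a small family with limited independence, and the resulting candidate sets are available. In the hard problem, $V$ has fully independent coordinates. Divergences can barely tell these laws apart. In the hard problem, however, the likelihood is a reweighting of $H$ with exponentially small discrepancy over the available sets. The learner gains information at the same rate but cannot use it to choose a better experiment.

### 3.3 Formulation

Throughout, $r$ is a sufficiently large power of two. Let $N=2^r$ and $\kappa=N^{3/4}$, and let $H$ be the field with $N$ elements. Fix $\alpha\in\{1/2,\ r^{-6}\}$ and a set $W\subseteq H$ of size $\alpha N$. Define two laws on subsets of $H$:

- Under $\nu_A$, $V=g^{-1}(W)$, where $g$ is a uniformly random polynomial over $H$ of degree less than $\kappa$.
- Under $\nu_B$, each $h$ belongs to $V$ independently with probability $\alpha$.

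By polynomial interpolation, any $\kappa$ of the indicators $1_V(h)$ have the same joint law under $\nu_A$ and $\nu_B$ (Joffe, 1974). The support of $\nu_A$ has at most $N^\kappa$ elements.

Let $\mathcal G$ be the family of all sets
$$\Big\{h:\ \sum_{i=1}^k1_{V_i}(h)\ge\tau\Big\},\qquad 1\le k\le r^3,\quad \tau\in\{0,\dots,k\},\quad V_1,\dots,V_k\in{\rm supp}\,\nu_A .$$
It contains $H$. Let $\mathcal G_0=\{U\in\mathcal G:|U|\le N/r^2\}$, and let $\mathcal U$ consist of $\mathcal G$ and all singletons. Since $|\mathcal G|\le2r^6N^{\kappa r^3}$,
$$\ln(3|\mathcal U|)\le\kappa r^4.\tag{2}$$

Fix $\nu\in\{\nu_A,\nu_B\}$ and put $u_h(V)=\frac12+\frac{1_V(h)}{2\alpha}$. This function has mean one under $\nu$ and takes values in $[\frac12,\frac1\alpha]$. Each decision is attached to a set $U\in\mathcal U$ and is of one of three kinds. Under the base model $h$ they behave as follows.

- A *probe* with rate $s$ has reward $0$. With probability $1-s$ it returns $\bot$. Otherwise it returns a set $V$, called a *token*, whose law is $\nu(V)u_h(V)$ if $h\in U$ and $\nu(V)$ otherwise.
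- A *paying test* returns a Bernoulli reward with mean $3/4$ if $h\in U$ and $1/4$ otherwise.
- A *revealing test* has reward $0$. It returns $h$ if $h\in U$ and $\bot$ otherwise.

We consider three pairs of problems. Each has a paying test for every singleton, together with the decisions below.

| Pair | $\alpha$ | $\Theta$ | Probes | Further tests |
|---|---|---|---|---|
| I | $1/2$ | $\Delta(H)$ | every nonempty $U\in\mathcal G$, rate $\min\{1,\frac{N}{r\lvert U\rvert}\}$ | none |
| II | $1/2$ | $H$ | $U=H$, rate $1$ | paying, for all $U\in\mathcal G_0$ |
| III | $r^{-6}$ | $\Delta(H)$ | $U=H$, rate $1$ | revealing, for all $U\in\mathcal G_0$ |

In each pair, $A_r$ is the problem with $\nu=\nu_A$ and $B_r$ is the problem with $\nu=\nu_B$. The family $\mathcal G$, and hence the decision set, is the same in both. Pairs I and III are convex. Pairs I and II are $3$-bounded.

Under a mixture $\theta$, a token from the probe $U$ has density
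$$u_\theta^U(V)=1+\frac1{2\alpha}\sum_{h\in U}\theta_h\big(1_V(h)-\alpha\big)\ \in\ \big[\tfrac12,\tfrac1\alpha\big]\tag{3}$$
with respect to $\nu$.

**Proposition 3.** In each pair, $A_r$ and $B_r$ are $2^{-r/5}$-matched.

*Proof.* The tests are identical in the two problems and the probes have reward $0$. It therefore suffices to compare divergences for a probe $U$ with rate $s$. Write $u=u_\theta^U$ and $u'=u_{\theta'}^U$.

For $D=D_{\rm H}^2$, $\chi^2$ and $\mathrm{KL}$, we have $D=s\,\mathbb E_\nu[(u-u')^2\phi(u,u')]$, where $\phi(u,u')$ is, respectively,
$$\frac1{(\sqrt u+\sqrt{u'})^2},\qquad\frac1{u'},\qquad\int_0^1\frac{1-t}{tu+(1-t)u'}\,dt.\tag{4}$$
On $[\frac12,\frac1\alpha]^2$, each of these functions is at least $\alpha/4$ and has partial derivatives bounded by $4$ in absolute value. Let $\tilde\phi$ be its Bernstein polynomial of degree $\ell=\kappa/2-1$ in each variable. Then
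$$|\tilde\phi-\phi|\le\frac4{\alpha\sqrt\ell}\le\zeta\phi,\qquad\text{where }\ \zeta=\frac{16}{\alpha^2\sqrt\ell}.$$
By (3), $(u-u')^2\tilde\phi(u,u')$ is a polynomial of degree at most $\kappa$ in the indicators $1_V(h)$. It thus has the same mean under $\nu_A$ and $\nu_B$. Hence the two values of $D$ are within a factor $(1+\zeta)/(1-\zeta)=1+O(r^{12}2^{-3r/8})$.

For total variation, let $v_h=(\theta_h-\theta_h')1_U(h)$ and $X=\sum_hv_h(1_V(h)-\alpha)$. Then $\mathrm{TV}=\frac s{4\alpha}\mathbb E_\nu|X|$ and $|X|\le\sqrt N\|v\|_2$. The Chebyshev series of $|x|$, truncated at degree $\kappa$, has error at most $1/\kappa$ on $[-1,1]$. Consequently,
$$\big|\mathbb E_{\nu_A}|X|-\mathbb E_{\nu_B}|X|\big|\le\frac{2\sqrt N\|v\|_2}{\kappa}=2N^{-1/4}\|v\|_2 .$$
Under $\nu_B$, the difference of two independent copies of $X$ has the law of $\sum_hv_h\sigma_hz_h$. Here the $\sigma_h$ are uniform signs, the $z_h$ are Bernoulli with mean $2\alpha(1-\alpha)$, and all are independent. The triangle inequality, Jensen's inequality in $z$, and Khintchine's inequality give
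$$\mathbb E_{\nu_B}|X|\ge\alpha(1-\alpha)\,\mathbb E\Big|\sum_hv_h\sigma_h\Big|\ge\frac{\alpha(1-\alpha)}{\sqrt2}\|v\|_2\ge\frac\alpha3\|v\|_2 .$$
The relative error is therefore at most $6r^62^{-r/4}$. Both errors are $o(2^{-r/5})$. ∎

If the supports of $\theta$ and $\theta'$ together have at most $\kappa$ elements, then (3) involves at most $\kappa$ indicators. In that case every $f$-divergence agrees exactly.

## 4 Learning guarantees

The following theorem is our main result.

**Theorem 4.** There is an absolute constant $C$ such that, for every sufficiently large power of two $r$ and every $\varepsilon\in[1/r,1/4]$:

1. In pair I, $\ n(A_r,\varepsilon)\le Cr\,\varepsilon^{-2}\ln(1/\varepsilon)\ $ and $\ n(B_r,1/4)\ge r^2/100$.
2. In pair II, $\ n(A_r,\varepsilon)\le C\ln r\ $ and $\ n(B_r,1/4)\ge r/100$.
3. In pair III, $\ n(A_r,\varepsilon)\le C\varepsilon^{-2}\ $ and $\ n(B_r,1/4)\ge r/(600\log_2r)$.

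We prove the upper bounds in Section 4.1 and the lower bounds in Section 4.2.

### 4.1 Upper bounds by reweighting

For each hypothesis $h$, give a token $V$ the signed weight
$$\mathsf Q_h(V)=\frac{2(1_V(h)-\alpha)}{1-\alpha}.$$
By (3) and pairwise independence, a token from the probe $U$ satisfies
$$\mathbb E_\theta[\mathsf Q_h(V)]=\theta_h1_U(h)\qquad\text{for all }h\in H\text{ and }\theta\in\Delta(H).\tag{5}$$
Given $k$ tokens from one probe, let $\hat\theta_h$ be their average weight. When $\alpha=1/2$ the weights are $\pm2$, so a one-sided deviation of $\hat\theta_h$ from its mean by $t$ has probability at most $e^{-kt^2/8}$. In $A_r$, for $k\le r^3$ and $t\in[0,1]$, the set $\{h:\hat\theta_h\ge t\}$ belongs to $\mathcal G$.

Let $h^\circ$ maximize $\theta_h$. In pairs I and III the learner always outputs the paying test of some singleton $\{h\}$, whose regret is $(\theta_{h^\circ}-\theta_h)/2\le1/2$. If $\theta_{h^\circ}\le2\varepsilon$, any such output suffices. For these two pairs we may therefore assume $\theta_{h^\circ}>2\varepsilon$.

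*Pair I.* Let $J=\log_2r$ and $U_0=H$. For $j=1,\dots,J$, set
$$\zeta_j=\varepsilon4^{-j-1},\qquad k_j=\lceil32\varepsilon^{-2}\ln(1/\zeta_j)\rceil\le r^3 .$$
In stage $j$, play the probe $U_{j-1}$ for $4k_jr2^{-j}$ rounds. Compute $\hat\theta$ from the first $k_j$ tokens and let $U_j=\{h\in H:\hat\theta_h\ge\varepsilon\}$. If there are too few tokens, or $U_j$ is empty, or $|U_j|>2^{-j}N$, stop and output any singleton. Call the stage *successful* if the learner does not stop and $h^\circ\in U_j$.

Suppose that all earlier stages were successful. Stage $j$ can fail in three ways.

- *Too few tokens.* The rate is at least $2^{j-1}/r$, so the expected number of tokens is at least $2k_j$. By Chernoff's bound, fewer than $k_j$ arrive with probability at most $e^{-k_j/4}\le\zeta_j$.
- *The set $U_j$ misses $h^\circ$.* By (5), this has probability at most $e^{-k_j\varepsilon^2/8}\le\zeta_j$.
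- *The set $U_j$ is too large.* Each $h$ with $\theta_h\le\varepsilon/2$ lies in $U_j$ with probability at most $e^{-k_j\varepsilon^2/32}\le\zeta_j$. There are at most $2/\varepsilon\le N\zeta_j$ other hypotheses. By Markov's inequality, $|U_j|>2^{-j}N$ has probability at most $2^{j+1}\zeta_j$.

These probabilities sum to at most $\varepsilon2^{-j}$. All stages thus succeed with probability at least $1-\varepsilon$, and failures contribute at most $\varepsilon/2$ to the risk.

After stage $J$, the probe $U_J$ has rate one. Play it $k=\lceil32r/\varepsilon^2\rceil$ times and output the maximizer of $\hat\theta_h$ over $U_J$. Given success, the expected regret is at most
$$\mathbb E\max_{h\in U_J}|\hat\theta_h-\theta_h|\le\sqrt{8\ln(2N)/k}\le\varepsilon/2 .$$
The number of rounds is $k+4r\sum_j2^{-j}k_j=O(r\varepsilon^{-2}\ln(1/\varepsilon))$.

*Pair II.* Here $\theta=h^\circ$. Collect $k=\lceil128\ln r\rceil$ tokens and let $U=\{h:\hat\theta_h\ge1/2\}$. Each hypothesis falls on the wrong side of the threshold with probability at most $e^{-k/32}\le r^{-4}$. Hence $\mathbb E|U|\le2Nr^{-4}$, and $h^\circ\in U\in\mathcal G_0$ with probability at least $1-3r^{-2}$. Output the paying test of $U$ if $U\in\mathcal G_0$, and any decision otherwise. The risk is at most $3r^{-2}\le\varepsilon$.

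*Pair III.* Let $U$ be the union of $k=\lceil\varepsilon^{-1}\ln(4/\varepsilon)\rceil\le r^2$ tokens, so that $U\in\mathcal G$. By (5), a token contains $h$ with probability $\alpha+\theta_h(1-\alpha)/2\ge\theta_h/2$. Thus $U$ misses $h^\circ$ with probability at most $(1-\varepsilon)^k\le\varepsilon/4$. Also $\mathbb E|U|\le k(\alpha N+1)\le2Nr^{-4}$. It follows that $h^\circ\in U\in\mathcal G_0$ except with probability $\varepsilon/4+2r^{-2}\le\varepsilon$.

If $U$ is a nonempty member of $\mathcal G_0$, play its revealing test $k'=\lceil4/\varepsilon^2\rceil$ times and output the most frequently revealed element of $U$. Otherwise output any singleton. The expected Euclidean error of the empirical frequencies on $U$ is at most $1/\sqrt{k'}\le\varepsilon/2$, and this error bounds the regret when $h^\circ\in U$. The risk is at most $\varepsilon$, and $k+k'=O(\varepsilon^{-2})$. ∎

Identity (5) holds in $B_r$ as well, and the learner can compute equally good candidate sets there. We now show that no available decision can stand in for them.

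### 4.2 Lower bounds by discrepancy

Fix a learner for $B_r$ with $n\le r^2$ rounds. Let
$$m=\Big\lfloor\frac r{16\log_2(1/\alpha)}\Big\rfloor,\qquad\text{so that}\qquad\alpha^{-m}\le N^{1/16}.$$
In the *null run*, every decision is answered as if the true model were outside its set. In particular, tokens have law $\nu_B$. We write $\mathbb E_0$ for expectation in this run.

Say that $h$ is *hidden* after $t$ rounds if no test played so far contains $h$, and fewer than $m$ tokens have come from probes containing $h$. If $h$ is hidden, let $w_t(h)$ be the product of $u_h(V)$ over those tokens. Otherwise let $w_t(h)=0$. On transcripts in which $h$ is hidden, $w_t(h)$ is the likelihood ratio of the model $h$ to the null run.

Write $w_t(U)=\sum_{h\in U}w_t(h)$. The one-sided discrepancy between this reweighting and the uniform distribution is
$$\mathrm{disc}=\max_{0\le t\le n}\ \max_{U\in\mathcal U}\ \frac{w_t(U)-|U|}N .$$
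It is nonnegative because $w_0\equiv1$.

**Lemma 5.** $\mathbb E_0[\mathrm{disc}]\le\xi$, where $\xi=r^3N^{-1/16}$.

*Proof.* Draw $V_1,\dots,V_n$ independently from $\nu_B$ in advance, and use $V_i$ if round $i$ produces a token. A *schedule* of length $t$ specifies, for each round $i\le t$, a set in $\mathcal U$ and one of three labels: test, probe without a token, or probe with a token. The function $w_t$ is determined by the realized schedule and by $V_1,\dots,V_n$.

Fix a schedule. The set of hidden hypotheses is then fixed, and $w_t(h)$ depends only on the indicators $1_{V_i}(h)$ for that $h$. Under $\nu_B$, the variables $w_t(h)$ are therefore independent. They lie in $[0,N^{1/16}]$ and have mean at most one. By Hoeffding's lemma, for each $U$ the variable $(w_t(U)-|U|)/N$ is sub-Gaussian about a nonpositive mean, with variance proxy $N^{1/8}/(4N)$.

There are at most $(3|\mathcal U|)^{n+1}$ pairs of a schedule and a set $U$. By (2), the logarithm of this number is at most $2\kappa r^6$. The maximum over all pairs dominates $\mathrm{disc}$, however the learner chooses its schedule. The sub-Gaussian maximal inequality gives
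$$\mathbb E_0[\mathrm{disc}]\le N^{1/16}\sqrt{\frac{2\kappa r^6}{2N}}=r^3N^{-1/16}.\qquad∎$$

*Proof of the lower bounds in Theorem 4.* Let the true model $h^*$ be uniform on $H$. Let $\delta$ be the largest value of $|U|/N$ over tests, and $\lambda$ the largest value of $s|U|/N$ over probes. For $0\le t\le n$, let $\pi_{t+1}$ be the learner's choice after $t$ rounds, with $\pi_{n+1}=\hat\pi$, and let $U_{t+1}$ be its set. For any function $c:\Pi\to[0,1]$, a change of measure gives
$$\mathbb E\big[c(\pi_{t+1})\,1\{h^*\in U_{t+1},\ h^*\text{ hidden after }t\text{ rounds}\}\big]=\mathbb E_0\Big[c(\pi_{t+1})\frac{w_t(U_{t+1})}N\Big]\le\mathbb E_0\Big[c(\pi_{t+1})\frac{|U_{t+1}|}N\Big]+\xi .$$

We apply this twice. First let $c$ be the indicator of the tests. The probability that the learner ever chooses a test containing $h^*$ while $h^*$ is hidden is then at most $(n+1)(\delta+\xi)$.

Next let $c$ be the rate on probes and zero on tests. Consider the number of tokens that come from probes containing $h^*$ in rounds that begin with $h^*$ hidden. Its expectation is at most $n(\lambda+\xi)$, so it reaches $m$ with probability at most $n(\lambda+\xi)/m$.

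If neither event occurs, then $h^*$ stays hidden and the output is not a test containing $h^*$. Its mean reward is then at most $1/4$, while the optimum is $3/4$. The average risk is therefore at least
$$\frac12\Big(1-(n+1)(\delta+\xi)-\frac{n(\lambda+\xi)}m\Big).\tag{6}$$

The parameters are as follows.

- In pair I, $\delta=1/N$, $\lambda=1/r$ and $m=r/16$.
- In pair II, $\delta\le r^{-2}$, $\lambda=1$ and $m=r/16$.
- In pair III, $\delta\le r^{-2}$, $\lambda=1$ and $m=\lfloor r/(96\log_2r)\rfloor$.

In each case, if $n$ is at most the bound stated in the theorem, then (6) is at least $\frac12(1-0.16-o(1))>\frac14$. ∎

### 4.3 Consequences and comparisons

**Corollary 6.** Let $\mathcal C$ be a divergence-based measure. Suppose that there are constants $a,\varepsilon_0>0$ and a nondecreasing real-valued function $F$ such that, for every problem $M$ in a family and every $\varepsilon>0$,
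$$\mathcal C(M,a\varepsilon)\le a\,n(M,\varepsilon)\qquad\text{and}\qquad n(M,1/4)\le F\big(\mathcal C(M,\varepsilon_0)\big).$$

1. For the family of convex $3$-bounded problems, $F(x)=\Omega(x^2)$.
2. For the family of $3$-bounded problems, $F(x)\ge e^{\Omega(x)}$.
3. For the family of convex problems, no such $F$ exists.

*Proof.* By Proposition 3, for large $r$,
$$\mathcal C(B_r,\varepsilon_0)\le K\,\mathcal C(A_r,\varepsilon_0/K)\le Ka\;n\big(A_r,\varepsilon_0/(Ka)\big).$$
By Theorem 4, the right-hand side is $O(r)$, $O(\ln r)$ and $O(1)$ in the three pairs. Compare with the lower bounds on $n(B_r,1/4)$, and use the monotonicity of $F$ between consecutive powers of two. ∎

Pair I attains both ends of (1). In both problems $N_{\rm frac}=2^r$ for $\varepsilon<1/2$. By (3) and (4), the probe $H$ gives $D_{\rm H}^2\ge\|\theta-\bar\theta\|_2^2/(24r)$. The best singleton for $\bar\theta$ has regret at most $\|\theta-\bar\theta\|_2$ under $\theta$, so $T_{\rm dec}\le24r/\varepsilon^2$. Thus $A_r$ meets the lower bound and $B_r$ meets the upper bound.

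In pair II there are $2^r$ models, and the two sample complexities differ by a factor $\Omega(r/\log r)$. Up to its logarithm, this is the entire estimation factor in the DEC upper bound.

The next result shows that the first two separations cannot be improved. It follows the approach of Foster et al. (2022), Chen et al. (2024) and Hanneke and Wang (2025), and we claim no novelty for the method. Appendix A gives a proof in the form needed here, which requires no regularity condition.

**Proposition 7.** Let $M$ and $M'$ be $\eta$-matched, let $M$ be $b$-bounded with $b>1$, and let $n=n(M,\varepsilon)$ with $\varepsilon\in(0,1)$.

1. If the problems are convex, then $n(M',4\varepsilon)\le\lceil4(1+\eta)\,b\ln b\cdot n^2/\varepsilon\rceil$.
2. In general, $n(M',4\varepsilon)\le k\lceil2\varepsilon^{-2}\ln(2k)\rceil$, where $k=\lceil2b^n\ln(1/\varepsilon)\rceil$.

The separations also hold for cumulative regret. Exploring for $n(M,\varepsilon)$ rounds and then committing gives average regret at most $2\varepsilon$ over $\lceil n(M,\varepsilon)/\varepsilon\rceil$ rounds. Conversely, average regret $\varepsilon$ over $T$ rounds implies $n(M,\varepsilon)\le T$, since the learner can output the decision of a random round.

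They hold as well when only rewards are observed. For a decision with reward $0$ and outcome $o$, report the reward $\frac18\pm e(o)$ with a uniform sign, where $e:O\to(0,\frac18)$ is injective. This preserves all divergences and the equality of mean rewards, and the proofs are unchanged.

### 4.4 Scenario of few outcomes

Tokens range over a very large set. A polynomial gap remains when each decision has at most three outcomes, although total variation is then no longer matched. The example adapts the approximate index function of Ben-David and Blais (2020) to convex classes.

**Theorem 8.** For all large $r$ there are convex $3$-bounded problems $A_r'$ and $B_r'$ with the same mean rewards and at most three outcomes per decision. Their Hellinger, KL and χ² divergences agree uniformly up to a factor $1+o(1)$. For $\varepsilon\in[1/r,1/4]$,
$$n(A_r',\varepsilon)=O(r\ln r+\varepsilon^{-2}),\qquad n(B_r',1/16)\ge r^{3/2}/\ln^3r .$$

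*Proof.* Let $H=\{\pm1\}^r$, $\Theta=\Delta(H)$ and $x_i(\theta)=\sum_h\theta_hh_i$. Set
$$\gamma=16\sqrt{(\ln r)/r},\qquad\beta=1/\ln r,\qquad s=\gamma^2/\beta^2,\qquad\tau=4\sqrt{r\ln r}.$$
For $y\in\{\pm1\}^r$, let $U_y=\{h:\langle y,h\rangle\ge\tau\}$. There are four kinds of decisions.

- A coordinate $i$ has reward $0$. In $A_r'$ it returns a sign with mean $\gamma x_i(\theta)$. In $B_r'$ it returns $\bot$ with probability $1-s$, and otherwise a sign with mean $\beta x_i(\theta)$.
- A pair $(y,i)$ has reward $0$ and returns a sign with mean $\frac12\sum_{h\in U_y}\theta_hh_i$.
- Each singleton has a paying test.
- A default decision returns a Bernoulli reward with mean $5/8$.

*Divergences.* Only the coordinate decisions differ. In both problems, the divergence equals $\gamma^2(x_i(\theta)-x_i(\theta'))^2$ times an average of values of $\phi$ on $[1-\beta,1+\beta]^2$. Each $\phi$ in (4) is nonincreasing in both arguments and homogeneous of degree $-1$. The ratio is therefore at most $(1+\beta)/(1-\beta)$.

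*Upper bound.* Play each coordinate once, obtaining $y$. Play each $(y,i)$ for $\lceil96\ln r\rceil$ rounds and let $\hat h_i$ be the majority sign. Play the test of $\hat h$ for $\lceil\varepsilon^{-2}\rceil$ rounds. Output this test if its average reward exceeds $5/8$, and the default otherwise.

The final comparison loses at most the mean absolute error of the average, which is at most $\varepsilon/2$. If $\theta_{h^\circ}\le3/4$, the default is optimal and we are done. Otherwise $h_i^\circ x_i(\theta)\ge1/2$ for all $i$, so $\mathbb E\langle y,h^\circ\rangle\ge2\tau$. By Hoeffding's inequality, $h^\circ\in U_y$ except with probability $r^{-8}$. In that event each $(y,i)$ has bias at least $1/4$ toward $h_i^\circ$, and each majority is wrong with probability at most $r^{-3}$. The risk is at most $\varepsilon/2+2r^{-2}\le\varepsilon$.

*Lower bound.* Let $h^*$ be uniform. Consider a modified run in $B_r'$ in which pairs return fair signs and tests return rewards of mean $1/4$. The modified run halts just before a coordinate decision would return the $(m+1)$st sign, where $m=\lfloor\tau/2\rfloor$. It can be coupled with the real run until it halts or makes a *hit*, meaning that it chooses the test of $h^*$ or a pair $(y,i)$ with $h^*\in U_y$.

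The modified run reads at most $m$ coordinates of $h^*$. Given their values and the transcript, the remaining coordinates are uniform. Each of its $n+1$ choices is therefore a hit with probability at most
$$\max\{2^{m-r},\ e^{-\tau^2/(8r)}\}=r^{-2}.$$
It halts with probability at most $ns/m$. For $n\le r^{3/2}/\ln^3r$, we have $(n+1)r^{-2}+ns/m=o(1)$. Every output other than the test of $h^*$ has regret at least $1/8$, so the risk exceeds $1/16$. ∎

## 5 Conclusion

Mean rewards and single-round divergences determine the sample complexity of convex problems with bounded likelihood ratios up to a square, and no more precisely. Without convexity they determine it only up to an exponential, and without bounded ratios they give no bound at all. The estimation gap in the theory of the DEC therefore cannot be closed by any measure built from these data.

Our results do not exclude a characterization for one fixed noise family, such as Gaussian rewards, or one that uses more of the outcome laws than their divergences. Lemma 5 identifies a quantity that divergences miss: the discrepancy, over the available decisions, of the reweighting induced by the observations. For a bounded number of outcomes and the three divergences of Theorem 8, the optimal exponent lies between $3/2$ and $2$. We leave its value open.

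## Appendix A. Proof of Proposition 7

Fix an $n$-round learner for $M$ with risk at most $\varepsilon$. Under $\theta\in\Theta$, let $q_\theta$ be the law of its output and $p_\theta$ the law of its decision in a uniformly random round. Boundedness gives $q_\theta\le b^nq_{\theta'}$ for all $\theta,\theta'\in\Theta$. We write $\widetilde P$ for the outcome laws of $M'$.

*Part 1.* In a $b$-bounded problem, $\mathrm{KL}\le\chi^2\le4b\,D_{\rm H}^2$. In any problem, $D_{\rm H}^2\le\mathrm{KL}$. For $\bar\theta,\theta'\in\Theta$, the Donsker–Varadhan inequality, the bound $e^x\le1+2x$ on $[0,1]$, and the chain rule give
$$\begin{aligned}\mathbb E_{q_{\bar\theta}}[\mathrm{reg}_{\theta'}]&\le\ln\mathbb E_{q_{\theta'}}\big[e^{\mathrm{reg}_{\theta'}}\big]+\mathrm{KL}(q_{\bar\theta},q_{\theta'})\\&\le2\varepsilon+n\,\mathbb E_{\pi\sim p_{\bar\theta}}\mathrm{KL}(P_{\bar\theta}^\pi,P_{\theta'}^\pi)\\&\le2\varepsilon+4b(1+\eta)\,n\,\mathbb E_{\pi\sim p_{\bar\theta}}\mathrm{KL}(\widetilde P_{\theta'}^\pi,\widetilde P_{\bar\theta}^\pi).\end{aligned}\tag{7}$$

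Let $T$ be the number of rounds in the statement. There are finitely many deterministic $T$-round learners. By the minimax theorem, it suffices to achieve average risk $4\varepsilon$ in $M'$ for each finitely supported prior on $\Theta$.

Draw $\theta$ from the prior. Draw $Z\sim q_\theta$, independently of the interaction given $\theta$. Then $\mathbb E\,\mathrm{reg}_\theta(Z)\le\varepsilon$ and $I(\theta;Z)\le n\ln b$. Let $\mathcal F_t$ be the history before round $t$, and define
$$\bar\theta_t=\mathbb E[\theta\mid\mathcal F_t],\qquad\theta_t'=\mathbb E[\theta\mid\mathcal F_t,Z].$$
Both belong to $\Theta$ by convexity. In round $t$, play $\pi_t\sim p_{\bar\theta_t}$. At the end, choose $t$ uniformly from $\{1,\dots,T\}$ and output $\hat\pi\sim q_{\bar\theta_t}$.

Outcome laws are linear in $\theta$, so the chain rule and data processing yield
$$\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\widetilde P_{\theta_t'}^{\pi_t},\widetilde P_{\bar\theta_t}^{\pi_t}\big)=I(Z;\mathcal F_{T+1})\le I(Z;\theta)\le n\ln b .$$
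Mean rewards are also linear in $\theta$. Conditioning on $(t,\mathcal F_t,Z,\hat\pi)$ and applying (7), we obtain
$$\mathbb E[f_\theta(Z)-f_\theta(\hat\pi)]=\mathbb E[f_{\theta_t'}(Z)-f_{\theta_t'}(\hat\pi)]\le\mathbb E\,\mathrm{reg}_{\theta_t'}(\hat\pi)\le2\varepsilon+\frac{4b(1+\eta)n^2\ln b}T\le3\varepsilon .$$
Adding the regret of $Z$ gives average risk at most $4\varepsilon$.

*Part 2.* Fix any $\bar\theta\in\Theta$. For every $\theta\in\Theta$, Markov's inequality gives $q_\theta\{\mathrm{reg}_\theta\le2\varepsilon\}\ge1/2$. The same set therefore has probability at least $b^{-n}/2$ under $q_{\bar\theta}$. Among $k$ independent draws from $q_{\bar\theta}$, one has regret at most $2\varepsilon$, except with probability $\varepsilon$.

Play each draw $\lceil2\varepsilon^{-2}\ln(2k)\rceil$ times in $M'$ and output the one with the largest average reward. By the sub-Gaussian maximal inequality, this selection loses at most $\varepsilon$ in expectation. The total risk is at most $4\varepsilon$. ∎
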